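# On Modeling Self-Suspending Time as a Single Blocking Term in Uniprocessor Utilization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report shows that both utilization bounds of Liu and Layland survive dynamic self-suspension, with a loss that does not depend on the number of tasks. Consider implicit-deadline sporadic tasks scheduled preemptively on one processor, with total utilization $U$ and largest suspension-to-deadline ratio $\sigma$. Rate-monotonic scheduling meets all deadlines if $U+5\sigma\le\ln 2$, and earliest-deadline-first (EDF) scheduling does so if $U+21\sigma\le1$. Both losses are optimal up to constant factors. For constrained deadlines and processor load $\lambda$, we prove that EDF meets all deadlines if $\sqrt\lambda+\sqrt\sigma\le1$, and that this is the exact threshold in terms of $\lambda$ and $\sigma$.

## 1 Introduction

This report studies how much guaranteed processor utilization is lost when real-time tasks suspend themselves. The blocking test of Jane W. S. Liu [19], proved correct by Chen, Huang, and Nelissen [5], charges a *sum* with one term for each higher-priority task. We show that a utilization test only needs a constant multiple of a *maximum*. This holds for implicit deadlines on one processor, under both rate-monotonic (RM) and earliest-deadline-first (EDF) scheduling. For EDF with constrained deadlines, we determine the guaranteed processor load exactly.

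We use the dynamic self-suspension model. There are $n$ sporadic tasks $\tau_1,\dots,\tau_n$. Task $\tau_i$ releases jobs at least $T_i$ time units apart and has relative deadline $D_i$. Each job executes for at most $C_i>0$ time units. It may suspend itself at arbitrary moments, for at most $S_i\ge0$ time units in total. A job that has used up both amounts is finished.

A job is *pending* from its release until it finishes, and the jobs of a task are served in order. Deadlines are always *constrained* ($D_i\le T_i$), and they are *implicit* if $D_i=T_i$ for all $i$. We define

$$
U_i=\frac{C_i}{T_i},\qquad U=\sum_{i}U_i,\qquad \sigma=\max_i\frac{S_i}{D_i},\qquad \lambda=\sup_{t>0}\frac{\operatorname{dbf}(t)}{t},
$$

where $\operatorname{dbf}(t)=\sum_i\max\{0,\lfloor (t-D_i)/T_i\rfloor+1\}\,C_i$. This function bounds the work that is both released and due within an interval of length $t$. The quantity $\lambda$ is the *load*, and it equals $U$ for implicit deadlines.

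Scheduling is preemptive on a single processor, which is idle before the first release. Under RM, the tasks are indexed from highest to lowest priority, with $T_1\le\dots\le T_n$. Under EDF, ties are broken arbitrarily. A task or task set is *schedulable* if it meets its deadlines for every legal pattern of releases, executions, and suspensions.

## 2 Suspension Time and Blocking Time in Utilization Tests

Without suspension, an implicit-deadline task set is schedulable by RM if $U\le\ln2$ and by EDF if $U\le1$ [18]. To include suspension under fixed priorities, Liu [19, Pages 164–165] uses the blocking time $B_k=S_k+\sum_{i<k}\min(C_i,S_i)$. The idea already appears in the work of Rajkumar, Sha, and Lehoczky [20]. It is proved in [5] that, if the higher-priority tasks are schedulable, then so is $\tau_k$ whenever

$$
\exists\, t\in(0,D_k]:\qquad C_k+B_k+\sum_{i<k}\left\lceil \frac{t}{T_i}\right\rceil C_i\le t. \tag{1}
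$$

For RM with implicit deadlines, this gives the test $B_k/T_k+\sum_{i\le k}U_i\le k(2^{1/k}-1)$.

The loss in this test does not vanish with $\sigma$. If there are many small tasks with similar periods, then $B_k/T_k$ can be about as large as $\sum_{i\le k}U_i$, however small $\sigma$ is. Charging one additional job per task, as in Liu and Chen [17], leads to a bound of about $\ln(3/2)\approx0.405$ for small $\sigma$. Converting suspension into computation costs $\sum_iS_i/T_i$, which can be $n\sigma$.

For EDF, Devi [8] proposed a counterpart of Liu's test. Günzel and Chen [15] refuted it, and a later extension was refuted in [10]. Valid analyses of individual task sets are available for EDF [1, 9, 11, 12, 14] and for fixed priorities [6, 13]. To our knowledge, none of them has been shown to recover the bound $1$ or $\ln2$ as $\sigma\to0$, uniformly in $n$.

Losses that do not grow with $n$ are known in two related settings. Liu and Anderson [16] obtain one for soft real-time systems, where only bounded tardiness is required. Deppert et al. [7] give the tight RM bound $(1-\sigma)n(2^{1/n}-1)$ for release jitter, in which a job is delayed only immediately after its arrival. A self-suspending job can instead wait for other jobs and suspend afterwards, so that delays accumulate along a chain of jobs.

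We prove the following tests:

$$
\text{RM, implicit deadlines:}\qquad \forall k:\quad\frac{S_k+4\max_{i<k}S_i}{T_k}+\sum_{i\le k}U_i\le\ln2, \tag{2}
$$

$$
\text{EDF, constrained deadlines:}\qquad \sqrt\lambda+\sqrt\sigma\le1, \tag{3}
$$

$$
\text{EDF, implicit deadlines:}\qquad U+21\sigma\le1. \tag{4}
$$

An empty maximum is $0$. For implicit deadlines both EDF tests apply, and Eq. (4) is the better one when $0<\sigma<1/121$. For instance, take $200$ tasks that each suspend for $0.5\%$ of their period. Converting suspension into computation guarantees no utilization at all, while Eq. (2) guarantees $66.8\%$ and Eq. (4) guarantees $89.5\%$.

Eq. (3) is best possible in its two parameters. We do not claim that the constants in Eqs. (2) and (4) are optimal, or that our tests dominate the analyses above on every task set.

Eq. (2) cannot be obtained by putting its blocking term into Eq. (1). The example at the end of this report shows that no constant multiple of the maximum is safe there.

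## 3 Our Proofs

For a job $J$, let $r_J$ be its release time, $d_J$ its absolute deadline, and $c_J$ its actual execution time. Let $\operatorname{exec}_J(t)$ be the amount that it executes before time $t$. We write $S_J$, $D_J$, and $T_J$ for the parameters of its task, and call $[r_J,d_J]$ its *window*.

A *level* is the set of all jobs of $\tau_1,\dots,\tau_m$ for some $m$ under RM, or the set of all jobs with deadline at most some $e$ under EDF. A level is *idle* when none of its jobs executes.

**Property 1.** *Suppose that $J$ is pending throughout $[s,t)$ and that the earlier jobs of its task met their deadlines. Then every level containing $J$ is idle for at most $S_J$ time units in $[s,t)$.*

This holds because $J$ must be suspended whenever such a level is idle.

For implicit deadlines, we also use the standard notion of lag behind a fluid schedule [3]. The fluid schedule serves $J$ at rate $u_J=c_J/T_J$ throughout its window, and

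$$
\operatorname{lag}_J(t)=u_J\,\bigl|[r_J,d_J]\cap(-\infty,t]\bigr|-\operatorname{exec}_J(t).
$$

**Property 2.** *If $J$ meets its deadline, then $\operatorname{lag}_J(t)=0$ for $t\le r_J$ and for $t\ge d_J$, and $\operatorname{lag}_J(t)\le0$ once $J$ has finished. The windows of a task $\tau_i$ do not overlap, so its fluid rate is at most $U_i$.*

### 3.1 Rate-Monotonic Scheduling

Deadlines are implicit in this subsection. Let $\operatorname{lag}_i(t)$ be the total lag of the jobs of $\tau_i$, and let $V_m=U_1+\dots+U_m$. The first lemma steps back to the release of a pending job, one priority at a time, as in the proof in [5].

**Lemma 1.** *Suppose that $\tau_1,\dots,\tau_m$ are schedulable, that $V_m<1$, and that $S_1,\dots,S_m\le S$. Then, for all $t$,*

$$
\sum_{i\le m}\operatorname{lag}_i(t)\le\sum_{i\le m}\frac{U_iS_i}{1-V_{i-1}}\le S\ln\frac1{1-V_m}.
$$

**Proof.** We prove the first inequality by induction, the case $m=0$ being trivial. Let $B$ be the bound for $m-1$, and let $L=\sum_{i\le m}\operatorname{lag}_i(t)$. If $\tau_m$ has no pending job at $t$, then $L\le B$.

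Otherwise, let its pending job be released at $t-x$. Since $\operatorname{lag}_m(t)\le U_mx$, we have

$$L\le B+U_mx.$$

At time $t-x$ the total lag is at most $B$. By Property 1, the first $m$ tasks execute for at least $x-S_m$ time units in $[t-x,t)$. Hence

$$L\le B+S_m-(1-V_m)x.$$

Multiply these two inequalities by $1-V_m$ and $U_m$, respectively, and add them. This gives $L\le B+U_mS_m/(1-V_{m-1})$.

The second inequality of the lemma follows from $U_i/(1-V_{i-1})\le\int_{V_{i-1}}^{V_i}dv/(1-v)$. ∎

The constant $\ln2$ comes from the weight function

$$
\Psi(t)=\begin{cases}1+4t&-\tfrac14\le t\le0,\\ 1&0\le t\le\tfrac12,\\ 1/t-1&\tfrac12\le t\le1,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{for which}\qquad\int_0^1\Psi(t)\,dt=\ln2 .
$$

**Lemma 2.** *Let $0<T\le1$, and let $P$ be a set of real numbers that are pairwise at least $T$ apart. Then $\sum_{p\in P}\Psi(p)\le1/T$.*

**Proof.** Discard the points outside $[-1/4,1]$.

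First let $T\ge1/2$. At most one point is negative. If there is one, translate all points to the right until it reaches $0$. Its weight grows at rate $4$. At any moment, at most one other point lies in $(1/2,1)$, and its weight falls at rate at most $4$. Thus the sum does not decrease, and we may assume that all points are nonnegative. The first point now has weight at most $1$, the second at most $\Psi(T)=1/T-1$, and the others have weight $0$.

If $T<1/2$, choose an integer $m$ with $1/2\le mT\le1$. Taking every $m$-th point splits $P$ into $m$ sets with spacing at least $mT$. Each has total weight at most $1/(mT)$. ∎

**Theorem 1.** *Consider an implicit-deadline task set under RM. If $\tau_1,\dots,\tau_{k-1}$ are schedulable and the inequality in Eq. (2) holds for $k$, then $\tau_k$ is schedulable. In particular, the whole task set is schedulable if $U+5\sigma\le\ln2$.*

**Proof.** The second statement follows from the first by induction on $k$, because $S_i\le\sigma T_k$ for $i\le k$.

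For the first statement, suppose that a job of $\tau_k$ misses its deadline, and take the first such job. Shift and scale time so that its window is $[0,1]$. Put $A=C_k+S_k$, $S=\max_{i<k}S_i$, and $V=V_{k-1}$. The hypothesis is

$$
V\le\ln2-A-4S. \tag{5}
$$

From now on, we consider only the jobs of $\tau_1,\dots,\tau_{k-1}$. Let $\operatorname{idle}(s,t)$ be the idle time of this level in $[s,t)$, and call the other instants *busy*. At each idle instant of $[0,1)$, the job of $\tau_k$ executes or is suspended. As it is unfinished at time $1$, we have $\operatorname{idle}(0,1)<A$.

Let $t_0=0$. For $j=1,\dots,6$, let $t_j\le0$ be the earliest time with $\operatorname{idle}(t_j,0)=jS$. If $r<t_{j+1}$, then $\operatorname{idle}(r,t_j)>S$. By Property 1,

$$
\text{every job released before }t_{j+1}\text{ has finished by }t_j\qquad(0\le j\le5). \tag{6}
$$

**Case (a): $t_j-t_{j+3}\le1/4$ for some $j\in\{0,3\}$.** Take the smaller such $j$, and define

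$$
a=t_{j+1},\quad \Delta=1-a\ge1,\quad x=t_j-t_{j+1},\quad y=t_{j+1}-t_{j+2},\quad z=t_{j+2}-t_{j+3}.
$$

Then $x+y+z\le\Delta/4$. Let $w(t)=\Psi((t-a)/\Delta)$. For a busy instant $t$, let $r(t)$ be the release time of the job executing at $t$. Since $T_i\le1\le\Delta$ for $i<k$, Lemma 2 applies to the rescaled release times of each task and gives

$$
\int_{\text{busy}}w(r(t))\,dt=\sum_Jc_J\,w(r_J)\le\sum_{i<k}C_i\frac{\Delta}{T_i}=V\Delta .
$$

We bound the integrand from below on three disjoint sets of busy instants.

- If $t\in[a,1)$ and $r(t)\ge a$, then $w(r(t))\ge w(t)$, because $w$ is nonincreasing after $a$.
- If $t\in[a,1)$ and $r(t)<a$, then Eq. (6) gives $t<t_j$ and $r(t)\ge a-y$. These instants have measure at most $x$, and $w(r(t))\ge1-4y/\Delta\ge w(t)-4y/\Delta$.
- If $t\in[a-y,a)$, then Eq. (6) gives $r(t)\ge a-y-z$. These instants have measure $y-S$, and $w(r(t))\ge1-4(y+z)/\Delta\ge4x/\Delta$.

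Using $0\le w\le1$, $\int_a^1w=\Delta\ln2$, and $4x/\Delta\le1$, we obtain

$$
V\Delta\ \ge\ \Delta\ln2-\operatorname{idle}(a,1)-\frac{4xy}{\Delta}+\frac{4x(y-S)}{\Delta}\ >\ \Delta\ln2-A-(j+2)S .
$$

If $j=0$, then $(j+2)/\Delta\le2$. If $j=3$, then $t_3<-1/4$, so $\Delta>5/4$ and $(j+2)/\Delta<4$. In both cases $V>\ln2-A-4S$, which contradicts Eq. (5).

**Case (b): $t_0-t_3>1/4$ and $t_3-t_6>1/4$.** Put $s=-1/2$. Then $t_6<s$, so $\operatorname{idle}(s,1)<A+6S$. Give each instant $t\in[s,1)$ the weight $\psi(t)=\min\{1,\,4/3-t\}$. The integral of $\psi$ over $[s,1)$ is $23/18$.

We claim that, for each $i<k$, the weighted execution of $\tau_i$ in $[s,1)$ is at most $\operatorname{lag}_i(s)+\frac{11}6U_i$.

Suppose that $\tau_i$ has a release in $[s,1)$, and let $\ell$ be the last one. The windows of the earlier jobs end by $\ell$, so their remaining work at $s$ is at most $\operatorname{lag}_i(s)+U_i(\ell-s)$. The last job contributes at most $C_i\psi(\ell)\le U_i(4/3-\ell)$. These two bounds add up to the claimed one. If $\tau_i$ has no release in $[s,1)$, its remaining work at $s$ is at most $\operatorname{lag}_i(s)+U_i$, and the claim also holds.

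Now sum over $i<k$ and apply Lemma 1, noting that $\ln\frac1{1-\ln2}<\frac65$. With Eq. (5), this gives

$$
\frac{23}{18}-A-6S\ <\ \frac65S+\frac{11}6(\ln2-A-4S)\ \le\ \frac{11}6\ln2-A-6S .
$$

This is impossible, since $\frac{11}6\ln2<1.271<\frac{23}{18}$. ∎

### 3.2 EDF with Constrained Deadlines

Both EDF proofs start from the following reduction. Suppose that some deadline is missed. Let $d$ be the earliest missed deadline, and let $J^*$ be a job that misses it. Ignore all jobs with deadlines after $d$, and stop the schedule at $d$. A job still pending at $d$ is regarded as finishing there, with $c_J$ equal to the work it has executed.

In this *reduced schedule* there are finitely many jobs, each finishes by its deadline, and $J^*$ is pending throughout $[r_{J^*},d)$. For $s\le t\le e\le d$, let $\operatorname{idle}_e(s,t)$ be the time in $[s,t)$ during which no job with deadline at most $e$ executes. Lowering $e$ can only increase this quantity. Property 1 becomes

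$$
\operatorname{idle}_e(s,t)\le\sigma D_J\qquad\text{if }d_J\le e\text{ and }J\text{ is pending throughout }[s,t). \tag{7}
$$

The next proof extends an interval backwards from the deadline miss. This technique is familiar from multiprocessor analysis [2], and interval extension is applied to self-suspending tasks in [11].

**Theorem 2.** *A constrained-deadline task set is schedulable by EDF if $\sqrt\lambda+\sqrt\sigma\le1$. Conversely, let $\lambda,\sigma\in(0,1)$ satisfy $\sqrt\lambda+\sqrt\sigma>1$. Then some constrained-deadline task set with load at most $\lambda$ and $S_i\le\sigma D_i$ for all $i$ is not schedulable by EDF, regardless of tie-breaking.*

**Proof.**

**Step 1: Sufficiency.** If $\lambda=1$, then $\sigma=0$. Without suspension, EDF meets all deadlines whenever $\operatorname{dbf}(t)\le t$ for all $t$ [4]. So assume $\lambda<1$, and put $\rho=1-\sqrt\lambda\in(0,1)$. Then $\sigma\le\rho^2$.

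Suppose that a deadline is missed, and consider the reduced schedule. Call a time $t<d$ *dense* if $\operatorname{idle}_d(t,d)<\rho(d-t)$. By Eq. (7), $r_{J^*}$ is dense. Let $t$ be the earliest dense release time, and put $y=d-t$.

More than $(1-\rho)y$ units of work are executed in $[t,d)$. Among the jobs executing there, let $J$ have the earliest release, and put $y'=d-r_J$. All these jobs have their windows in $[r_J,d]$, so

$$(1-\rho)y<\lambda y'=(1-\rho)^2y'.$$

Thus $y<(1-\rho)y'$. In particular, $r_J<t$, and $J$ is pending throughout $[r_J,t)$. Since $D_J\le y'$, Eq. (7) gives

$$
\operatorname{idle}_d(r_J,d)<\sigma y'+\rho y<\rho^2y'+\rho(1-\rho)y'=\rho y'.
$$

So $r_J$ is an earlier dense release time, a contradiction.

**Step 2: Tightness.** Let $y_0=y_1=1$ and

$$
y_{j+1}=y_j-\lambda(y_{j-1}-y_j)-\sigma y_j\qquad(j\ge1). \tag{8}
$$

The characteristic polynomial is $X^2-(1+\lambda-\sigma)X+\lambda$. The assumption gives $0<1+\lambda-\sigma<2\sqrt\lambda$, so its roots are not real. Hence $y_j=K\lambda^{j/2}\cos(j\theta+\alpha)$ for some $K>0$, $\alpha$, and $0<\theta<\pi/2$, and the sequence has a first nonpositive term $y_{n+1}$. By Eq. (8), $1=y_1>y_2>\dots>y_n>0$.

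Define $n$ tasks by

$$
C_j=\lambda(y_j-y_{j+1})\ \ (j<n),\qquad C_n=\lambda y_n,\qquad S_j=\sigma y_j,\qquad D_j=y_j+j\epsilon,\qquad T_j=2,
$$

where $0<\epsilon<C_n/n$. Then $D_j<T_j$, $S_j\le\sigma D_j$, and $\sum_{i\ge j}C_i=\lambda y_j$. Write $t=2q+t'$ with an integer $q\ge0$ and $0\le t'<2$. We have

$$\operatorname{dbf}(t)\le q\lambda+\sum_{j:\,y_j\le t'}C_j\le q\lambda+\lambda t'\le\lambda t,$$

so the load is at most $\lambda$.

Release one job of $\tau_j$ at time $1-y_j$. Its deadline is $1+j\epsilon$, so EDF prefers smaller indices. Let each job suspend for $S_j$ at the moment it would first execute.

We check by induction that the job of $\tau_j$ starts executing at $1-y_{j+1}$. For $j=1$, this time is $\sigma=S_1$. For $j>1$, the job is released when the job of $\tau_{j-1}$ starts executing. It therefore starts at $1-y_j+C_{j-1}+S_j$, which equals $1-y_{j+1}$ by Eq. (8).

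The last job thus finishes no earlier than $1+C_n>1+n\epsilon$ and misses its deadline. ∎

### 3.3 EDF with Implicit Deadlines

By Theorem 2, no test of the form $\lambda+c\sigma\le1$ with a constant $c$ is valid for all constrained-deadline task sets. For implicit deadlines such a test exists, because consecutive releases of a task are at least one full window apart and the same window length defines its utilization.

Throughout this subsection, assume implicit deadlines, $\sigma>0$, and $U\le1-21\sigma$. In particular, $\sigma<1/21$. We work in the reduced schedule of Section 3.2. The plan is to bound the lag after suitably chosen starting times, by an induction that halves the distance to the deadline.

For $s<e\le d$, we call $s$ *$e$-regular* if the following two conditions hold:

- **(R1)** $\operatorname{idle}_e(r,s)\ge\sigma(s-r)$ for all $r\le s$.
- **(R2)** There is a first time $\phi(s,e)\le e$ at which $\operatorname{idle}_e(s,\cdot)$ reaches $4\sigma(e-s)$, and $\operatorname{idle}_e(s,x)\ge16\sigma(x-s)$ for all $x\in[s,\phi(s,e)]$.

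Condition (R2) implies that $\phi(s,e)\le s+(e-s)/4$.

**Lemma 3.** *Suppose that $s$ satisfies (R1) and that $\operatorname{idle}_e(s,t)>\sigma(e-s)$. Then every job with $r_J\le s$ and $d_J\le e$ has finished by $t$.*

**Proof.** We have $\operatorname{idle}_e(r_J,t)>\sigma(s-r_J)+\sigma(e-s)\ge\sigma D_J$. The claim follows from Eq. (7). ∎

The next lemma provides regular times. Its proof is in the style of the rising sun lemma of F. Riesz.

**Lemma 4.** *For all $t<e\le d$, there is an $e$-regular time $s^*<t$ with $\phi(s^*,e)\le t$ such that every $s\in[s^*,t]$ satisfying (R1) has*

$$
\operatorname{idle}_e(s,t)\le13\sigma(t-s)+4\sigma(e-s). \tag{9}
$$

**Proof.** For $x\le t$, let $F(x)=-\operatorname{idle}_e(x,t)-\sigma x$ and $G(x)=\max_{r\le x}F(r)$. Before the first release, $F$ has slope $1-\sigma>16\sigma$. Therefore $G$ is well defined, continuous, and nondecreasing, and it equals $F$ before the first release. A time $x$ satisfies (R1) exactly when $F(x)=G(x)$.

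Consider

$$
h(x)=G(t)-G(x)-12\sigma(t-x)-4\sigma(e-x).
$$

We have $h(t)<0$, and $h(x)\to+\infty$ as $x\to-\infty$. Let $s^*<t$ be the largest zero of $h$. For $x\in(s^*,t]$, the inequality $h(x)<h(s^*)$ reads

$$
G(x)-G(s^*)>16\sigma(x-s^*). \tag{10}
$$

If $F(s^*)<G(s^*)$, then $G$ is constant just after $s^*$, contradicting Eq. (10). Hence $s^*$ satisfies (R1). It follows that, for $x\in[s^*,t]$,

$$
G(x)-G(s^*)=\max_{s^*\le r\le x}\bigl(\operatorname{idle}_e(s^*,r)-\sigma(r-s^*)\bigr)\le\operatorname{idle}_e(s^*,x).
$$

With Eq. (10), this gives $\operatorname{idle}_e(s^*,x)\ge16\sigma(x-s^*)$ on $[s^*,t]$. With $h(s^*)=0$, it gives $\operatorname{idle}_e(s^*,t)\ge4\sigma(e-s^*)$. Thus (R2) holds and $\phi(s^*,e)\le t$.

Finally, if $s\in[s^*,t]$ satisfies (R1), then

$$\operatorname{idle}_e(s,t)-\sigma(t-s)=F(t)-F(s)\le G(t)-G(s).$$

Since $h(s)\le0$, Eq. (9) follows. ∎

Let $\mathcal J(s,e)$ be the set of jobs whose windows lie in $[s,e]$, and let

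$$L_{s,e}(t)=\sum_{J\in\mathcal J(s,e)}\operatorname{lag}_J(t).$$

**Lemma 5.** *If $s$ is $e$-regular and $\phi(s,e)\le t\le e$, then $L_{s,e}(t)\le8\sigma(e-t)$.*

**Proof.** We prove the statement for $e-s<2^m\min_iT_i$ by induction on $m$. For $m=0$, the set $\mathcal J(s,e)$ is empty. Let $m\ge1$. Since $L_{s,e}(e)=0$, we may assume $t<e$.

**Step 1: Moving the starting time.** Take $s^*$ from Lemma 4. Suppose that $s<s^*$. By Lemma 3, the jobs in $\mathcal J(s,e)\setminus\mathcal J(s^*,e)$ have finished by $t$, so $L_{s,e}(t)\le L_{s^*,e}(t)$. We may then replace $s$ by $s^*$, which only decreases $e-s$. We can therefore assume that $s\ge s^*$, so that Eq. (9) holds.

**Step 2: The jobs with early deadlines.** Put $y=e-s$ and $e'=s+y/2$. Let $t_1<t_2<t_3$ be the first times at which $\operatorname{idle}_e(s,\cdot)$ reaches $2\sigma y$, $3\sigma y$, and $4\sigma y$. Then $t_3=\phi(s,e)\le t$ and $t_3\le s+y/4$.

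We have $\operatorname{idle}_{e'}\ge\operatorname{idle}_e$ and $4\sigma(e'-s)=2\sigma y$. Hence $s$ is also $e'$-regular, with $\phi(s,e')\le t_1$. By the induction hypothesis,

$$
L_{s,e'}(t_j)\le8\sigma(e'-t_j)\qquad(j=1,2,3). \tag{11}
$$

**Step 3: The jobs with late deadlines.** Let $H$ consist of the jobs in $\mathcal J(s,e)$ with $d_J>e'$ and $r_J\le t_3$. Each $J\in H$ satisfies

$$
t_3-s\le y/4<T_J\le y. \tag{12}
$$

For $J\in H$ and $x\le t_3$, put $g_J(x)=u_J(x-r_J)-\operatorname{exec}_J(x)$. This is the lag of $J$ for $x\ge r_J$, continued linearly to nonpositive values for $x<r_J$. We claim that

$$
\sum_{J\in H}g_J(t_j)\le0\qquad\text{for some }j\in\{1,2,3\}. \tag{13}
$$

To prove this, we average over the three times with the weights

$$
w_1=\frac{t_3-t_2}{t_3-s},\qquad w_2=\frac{t_1-s}{t_3-s},\qquad w_3=\frac{t_2-t_1}{t_3-s}.
$$

They are nonnegative, add up to $1$, and satisfy $\sum_jw_jt_j=t_2$. Thus

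$$
\sum_jw_j\,g_J(t_j)=c_J\,\frac{t_2-r_J}{T_J}-\sum_jw_j\operatorname{exec}_J(t_j). \tag{14}
$$

If $r_J<t_j$ with $j\in\{1,2\}$, then $\operatorname{idle}_e(r_J,t_{j+1})>\sigma y\ge\sigma T_J$. By Eq. (7), $J$ has then finished by $t_{j+1}$. There are three possibilities.

- If $r_J\ge t_2$, the first term on the right of Eq. (14) is nonpositive.
- If $t_1\le r_J<t_2$, that term is at most $w_3c_J$ by Eq. (12), and $J$ has finished by $t_3$.
- If $s\le r_J<t_1$, that term is at most $(w_2+w_3)c_J$ by Eq. (12), and $J$ has finished by $t_2$.

In each case, the expression in Eq. (14) is nonpositive. Summing over $H$ proves Eq. (13). Fix an index $j$ for which it holds.

**Step 4: From $t_j$ to $t$.** For $x\in[s,e]$, define

$$
\widetilde L(x)=L_{s,e}(x)-\sum_{J\in H}u_J\max\{0,\,r_J-x\}.
$$

Since $t\ge t_3$, we have $\widetilde L(t)=L_{s,e}(t)$. The jobs released after $t_3$ have zero lag at $t_j$, so Eqs. (11) and (13) give

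$$
\widetilde L(t_j)=L_{s,e'}(t_j)+\sum_{J\in H}g_J(t_j)\le8\sigma(e'-t_j).
$$

By Eq. (12), each $J\in H$ has $r_J-T_J<s$, so it is the first job of its task in $\mathcal J(s,e)$. The correction term for $J$ has slope $u_J$ on $[s,r_J)$, where no job of that task in $\mathcal J(s,e)$ receives fluid service. Consequently, the fluid service and the correction terms together increase $\widetilde L$ at rate at most $U$.

By Lemma 3, every job with deadline at most $e$ that executes after $t_1$ belongs to $\mathcal J(s,e)$. The jobs of $\mathcal J(s,e)$ therefore execute for $t-t_j-\operatorname{idle}_e(t_j,t)$ time units in $[t_j,t)$. As $U\le1-21\sigma$,

$$
L_{s,e}(t)\le8\sigma(e'-t_j)+\operatorname{idle}_e(t_j,t)-21\sigma(t-t_j).
$$

By (R2), $\operatorname{idle}_e(s,t_j)\ge13\sigma(t_j-s)$. Subtracting this from Eq. (9) gives $\operatorname{idle}_e(t_j,t)\le13\sigma(t-t_j)+4\sigma y$. We conclude that

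$$
L_{s,e}(t)\le8\sigma(e'-t_j)+4\sigma y-8\sigma(t-t_j)=8\sigma(e-t).
$$

This completes the induction. ∎

**Theorem 3.** *An implicit-deadline task set is schedulable by EDF if $U+21\sigma\le1$.*

**Proof.** The case $\sigma=0$ is covered by Theorem 2. Let $\sigma>0$, suppose that a deadline is missed, and consider the reduced schedule. Put $r=r_{J^*}$, and take $s^*$ from Lemma 4 with $t=r$ and $e=d$.

Lemma 5 gives $L_{s^*,d}(r)\le8\sigma(d-r)$. By Lemma 3, all jobs of the reduced schedule that execute after $r$ belong to $\mathcal J(s^*,d)$. By Eq. (7), $\operatorname{idle}_d(r,d)\le\sigma(d-r)$. Therefore

$$
0=L_{s^*,d}(d)\le L_{s^*,d}(r)+\operatorname{idle}_d(r,d)-(1-U)(d-r)\le(8+1-21)\,\sigma(d-r)<0,
$$

a contradiction. ∎

### 3.4 Consequences and an Example

Let $U_{\rm RM}(\sigma)$ be the supremum of all $u$ such that RM schedules every implicit-deadline task set with $U\le u$ and $S_i\le\sigma T_i$ for all $i$. Define $U_{\rm EDF}(\sigma)$ in the same way.

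**Corollary 1.** *For $0<\sigma<1$,*

$$
\ln2-5\sigma\ \le\ U_{\rm RM}(\sigma)\ \le\ \ln2-\ln(1+\sigma),
$$

$$
\max\{1-21\sigma,\ (1-\sqrt\sigma)^2\}\ \le\ U_{\rm EDF}(\sigma)\ \le\ (1-\sigma)^2 .
$$

*In particular, $U_{\rm RM}(\sigma)=\ln2-\Theta(\sigma)$ and $U_{\rm EDF}(\sigma)=1-\Theta(\sigma)$.*

**Proof.** The lower bounds follow from Theorems 1–3.

For the upper bound under RM, we adapt the extremal task set of [18]. Let $q=(2/(1+\sigma))^{1/m}$ and $T_i=q^{i-1}(1+\sigma)/2$ for $i=1,\dots,m+1$, so that $T_{m+1}=1$. For $i\le m$, let $C_i=T_{i+1}-T_i$ and $S_i=0$. Let $C_{m+1}=\epsilon$ and $S_{m+1}=\sigma$.

Release all tasks periodically from time $0$. The first jobs of $\tau_1,\dots,\tau_m$ occupy $[0,(1-\sigma)/2)$. The job of $\tau_{m+1}$ then suspends until $T_1$. The second jobs of the other tasks occupy $[T_1,1)$, so it misses its deadline. The utilization $m(q-1)+\epsilon$ tends to $\ln(2/(1+\sigma))$ as $m\to\infty$ and $\epsilon\to0$.

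For EDF, take two tasks with

$$
(C_1,S_1,T_1)=\bigl((1-\sigma)^2,\ \sigma,\ 1\bigr),\qquad (C_2,S_2,T_2)=\bigl(2\epsilon,\ \sigma(1-\sigma),\ 1-\sigma+\epsilon\bigr).
$$

A job of $\tau_1$ is released at $0$ and suspends until $\sigma$. A job of $\tau_2$ is released at $\sigma$, waits for the first job to finish, and then suspends until time $1$. It finishes at $1+2\epsilon$, after its deadline $1+\epsilon$. The utilization tends to $(1-\sigma)^2$ as $\epsilon\to0$. ∎

**Corollary 2.** *A constrained-deadline task set is schedulable by EDF if $\sum_iC_i/D_i+21\sigma\le1$.*

**Proof.** Reducing each $T_i$ to $D_i$ keeps every legal release pattern legal. Apply Theorem 3 to the resulting task set. ∎

We close with an example showing why the sum in Eq. (1) cannot be replaced by a maximum. For an integer $m\ge2$, take $m+1$ implicit-deadline tasks with the common period $T=m(m+1)$ and

- $C_i=m$ and $S_i=1$ for $i=1,\dots,m$,
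- $C_{m+1}=1$ and $S_{m+1}=0$.

The first $m$ tasks are schedulable under RM by Eq. (1). Release the first job of $\tau_i$ at $(i-1)m$ for $i\le m$, and let it suspend for one time unit at the moment it would first execute. For $i>1$, this job arrives while $\tau_{i-1}$ is executing. It follows that the job of $\tau_i$ finishes at $i(m+1)$, and $\tau_m$ executes during $[T-m,T)$.

Release the second jobs at $T+(i-1)m$, without any suspension. The processor is then busy throughout $[T-m,\,T+m^2)$, an interval of length $T$. A job of $\tau_{m+1}$ released at $T-m$ misses its deadline.

Nevertheless, Eq. (1) holds for $\tau_{m+1}$ at $t=T$ with any blocking term of at most $m-1$. Liu's term equals $m$, while the largest suspension time is $1$. Thus the time-demand test can need essentially the whole sum, even though the utilization tests of Theorems 1 and 3 need only a constant multiple of a maximum.

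## References

1. F. Aromolo, A. Biondi, and G. Nelissen. Response-time analysis for self-suspending tasks under EDF scheduling. In *ECRTS*, 2022.
2. T. P. Baker. Multiprocessor EDF and deadline monotonic schedulability analysis. In *RTSS*, 2003.
3. S. Baruah, N. Cohen, C. G. Plaxton, and D. Varvel. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica*, 15(6), 1996.
4. S. Baruah, A. Mok, and L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. In *RTSS*, 1990.
5. J.-J. Chen, W.-H. Huang, and G. Nelissen. A note on modeling self-suspending time as blocking time in real-time systems. arXiv:1602.07750, 2016.
6. J.-J. Chen, G. Nelissen, and W.-H. Huang. A unifying response time analysis framework for dynamic self-suspending tasks. In *ECRTS*, 2016.
7. M. A. Deppert et al. Extending the Liu-Layland bound to release jitter. arXiv:2612.35888, 2026.
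8. U. C. Devi. An improved schedulability test for uniprocessor periodic task systems. In *ECRTS*, 2003.
9. Z. Dong and C. Liu. Closing the loop for the selective conversion approach: A utilization-based test for hard real-time suspending task systems. In *RTSS*, 2016.
10. M. Frichert, M. Günzel, M. Sudvarg, and J.-J. Chen. Comments paper: Counterexample for schedulability analysis for self-suspending tasks under EDF-like scheduling. arXiv:2610.26274, 2026.
11. M. Günzel, F. Aromolo, A. Biondi, and J.-J. Chen. Requirement-based analysis of self-suspending tasks under EDF. In *RTSS*, 2025.
12. M. Günzel, G. von der Brüggen, and J.-J. Chen. Suspension-aware earliest-deadline-first scheduling analysis. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, 39(11), 2020.
13. M. Günzel, G. von der Brüggen, and J.-J. Chen. Tighter worst-case response time bounds for jitter-based self-suspension analysis. In *ECRTS*, 2024.
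14. M. Günzel, G. von der Brüggen, K.-H. Chen, and J.-J. Chen. EDF-like scheduling for self-suspending real-time tasks. In *RTSS*, 2022.
15. M. Günzel and J.-J. Chen. Correspondence article: Counterexample for suspension-aware schedulability analysis of EDF scheduling. *Real-Time Systems*, 56(4):490–493, 2020.
16. C. Liu and J. H. Anderson. An O(m) analysis technique for supporting real-time self-suspending task systems. In *RTSS*, 2012.
17. C. Liu and J.-J. Chen. Bursty-interference analysis techniques for analyzing complex real-time task models. In *RTSS*, 2014.
18. C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM*, 20(1):46–61, 1973.
19. J. W. S. Liu. *Real-Time Systems*. Prentice Hall, 2000.
20. R. Rajkumar, L. Sha, and J. P. Lehoczky. Real-time synchronization protocols for multiprocessors. In *RTSS*, 1988.
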